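\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Convergence to the Least-Cost Gains in Event-triggered Dynamic Average Consensus of Recurrent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper takes up a question raised by the composite adaptive law of Xu, Duan, Wen and Sun for event-triggered dynamic average consensus (DAC): can the adaptive gains converge to the least gains that still permit a zero estimation error? The graph is undirected and connected, and the reference signals are bounded with bounded, uniformly continuous derivatives.
First, the possible limits of the gains are shown to form a polyhedron defined by the cuts of the graph.
Second, a distributed update law and a dynamic event-triggered mechanism are designed under which the error vanishes and the gains converge to the minimizer of a chosen separable, strongly convex cost over this polyhedron. The agents need a common clock and some bound, however weak, on the return times of the peaks of the signals. For almost periodic signals no such bound is needed, and the guaranteed inter-event intervals may decay arbitrarily slowly.
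Third, it is proved that no causal law achieves this for all signals, and that for this estimator the decay cannot be avoided even for sinusoids.
Finally, the convergence and inter-event guarantees stated for the original scheme are shown to fail: in a two-agent example the gain grows linearly and the error persists.
\end{abstract}

\section{Introduction}\label{sec1}
In the dynamic average consensus (DAC) problem \cite{Spanos}, every agent of a network observes one time-varying signal and has to track the mean of all of them. Applications and algorithms are surveyed in \cite{Tutorial}. When the signals have no known model, exact tracking is usually obtained by placing a relay on each link \cite{Chen}. The relay gains must be large enough, and what is large enough depends on the whole graph and on all signals. Adaptive gains remove the need to know this threshold \cite{GeorgeFreeman}.

Event-triggered communication was brought to the DAC problem by Kia \emph{et al.} \cite{Kia}, who obtained a bounded error. A zero error with adaptive gains was obtained in \cite{GeorgeYiYang}, where the triggering rule uses a bound involving the graph and the signals. The gains in \cite{GeorgeYiYang} never decrease, so every transient raises the relay amplitudes permanently. The $\sigma$-modification \cite{Ioannou} lets gains decrease, but its event-triggered version in \cite{ChengLi} guarantees only a bounded error.

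To lower the gains while keeping a zero error, Xu \emph{et al.} \cite{Xu} damp each gain toward a compensation term. That term is itself nondecreasing, so the gain never falls below the initial value of the term. This leads to the question studied here. \emph{Which limits of the gains are compatible with a zero error, and can a distributed event-based law converge to the least of them?}

Two lines of earlier work come close to this question. For a single loop with continuous measurements, adaptive sliding-mode laws reduce the gain toward the size of the disturbance \cite{Plestan, Utkin, Edwards}. These laws do not settle the network problem, because on a graph with cycles the signals do not determine the load of a link. A gain can be lowered if others are raised, and the best choice is a global one. On the network side, cut conditions describe feasible flows \cite{Gale} and give thresholds for one common coupling gain \cite{BenAmeur, Coraggio}, and least-cost capacities for a known set of demands are designed off-line in \cite{Blanchini}. These designs use global data. We know of no adaptive DAC law, even with continuous communication, whose gains have been shown to converge to the least-cost admissible vector.

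This paper gives such a law. Its contributions, relative to the closest results, are as follows.
\begin{enumerate}
\item In contrast to \cite{GeorgeYiYang, Xu}, the limit of the gains is independent of the initial values. For recurrent signals with uniformly continuous derivatives, it is the exact solution of a network design problem with one constraint per cut. In contrast to \cite{BenAmeur, Coraggio, Blanchini}, no agent knows the graph or the constraints, and each broadcast contains only the current estimate.
\item Two restrictions of the result are shown to be necessary. No causal law works without a restriction on the return of the peaks. Moreover, for the estimator of \cite{Xu}, convergent gains and a zero error exclude a positive minimum inter-event interval for sinusoidal signals with nonconstant differences. For almost periodic signals, such an interval is recovered if an arbitrarily small error in the estimates and the gains is accepted.
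\item Theorems 1 and 2 of \cite{Xu} assert a zero error, convergent gains and a uniform minimum inter-event interval. We locate the gap in their proof and give an example, with exact asymptotics, in which all three assertions fail.
\end{enumerate}
The estimator and the resetting triggering function are those of \cite{Xu}; a resetting triggering variable appears earlier in \cite{Berneburg}. Selecting a least-norm solution by a vanishing, nonintegrable regularization is a classical idea \cite{Halpern, Attouch}, and so is proportional-integral adaptation. Here they are applied to constraints that no agent can evaluate and that are active only at occasional peaks.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $1$-norm, $\mathbf{1}$ for a vector of ones, and $s^{+}=\max\{s,0\}$. Vector inequalities are componentwise. Differential relations are understood almost everywhere, and time arguments are omitted where no confusion arises.

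\subsection{Graph theory}
The $n\geq2$ agents are the nodes of a simple undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $m$ edges and adjacency matrix $[a_{ij}]$. The edge joining $i$ and $j$ is written $ij$, and sums over $\mathcal{E}$ count it once.
\begin{assumption}\label{as1}
Any two nodes of $\mathcal{G}$ are joined by a path.
\end{assumption}

The second smallest Laplacian eigenvalue $\lambda_2$ is then positive. Throughout, $S$ ranges over the nonempty proper subsets of $\mathcal{V}$, and $\partial S\neq\emptyset$ is the set of edges with exactly one end in $S$. For $v\in\mathbb{R}^n$ and $\theta\in\mathbb{R}^m$, put
\[
v_S=\sum_{i\in S}v_i,\qquad \theta_{\partial S}=\sum_{ij\in\partial S}\theta_{ij}.
\]
Let $\mathcal{M}=I_n-\frac1n\mathbf{1}\mathbf{1}^T$.

\subsection{Reference signals}\label{sec2.3}
Agent $i$ observes a continuously differentiable scalar signal $r_i(t)$. The signals are stacked in $r(t)$, and their mean is $\bar r(t)$.
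\begin{assumption}\label{as2}
For some unknown $\epsilon_1,\epsilon_2>0$, one has $|r_i(t)|\leq\epsilon_1$ and $|\dot r_i(t)|\leq\epsilon_2$ for all $i$ and $t$.
\end{assumption}
\begin{assumption}\label{as3}
Each $\dot r_i$ is uniformly continuous.
\end{assumption}

Assumptions~\ref{as1} and \ref{as2} are those of \cite{Xu}. Assumption~\ref{as3} is needed only to identify the limits of the gains.

Let $\gamma>0$ be the leakage constant of the estimator introduced below. Define the \emph{demand} and its asymptotic peak across a cut by
\begin{align}\label{demand}
w(t)=\mathcal{M}\big(\dot r(t)+\gamma r(t)\big),\quad D_S=\limsup_{t\to\infty}|w_S(t)|.
\end{align}
Let $\Psi$ be a nondecreasing real function on $[0,\infty)$ with $\Psi(t)\geq t$. The signals are called \emph{$\Psi$-recurrent} if, for every $S$, every $\varepsilon>0$ and all sufficiently large $t$, there is $s\in[t,\Psi(t)]$ with $|w_S(s)|\geq D_S-\varepsilon$.

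If $w$ is almost periodic, as it is for finite sums of sinusoids, the times $s$ with this property have bounded gaps. The signals are then $\Psi$-recurrent whenever $\Psi(t)-t\to\infty$. Section~\ref{sec3.5.1} shows that all signals satisfying Assumption~\ref{as2} are $\Psi$-recurrent for some $\Psi$.

\subsection{Problem formulation}
Each edge has a cost $J_{ij}\in C^2(\mathbb{R})$, known to its two ends, with $J_{ij}(0)=J_{ij}'(0)=0$ and $J_{ij}''\geq1$. Put $J(\theta)=\sum_{ij\in\mathcal{E}}J_{ij}(\theta_{ij})$. The basic case is $J(\theta)=\frac12\|\theta\|^2$. Define
\begin{align}
\mathcal{K}&=\{\theta\in\mathbb{R}^m:\ \theta\geq0,\ \theta_{\partial S}\geq D_S\text{ for all }S\},\label{K}\\
c^{*}&=\arg\min_{\theta\in\mathcal{K}}J(\theta).\label{cstar}
\end{align}
The set $\mathcal{K}$ is a nonempty polyhedron, so $c^*$ exists and is unique. Theorem~\ref{thm1} will show that $\mathcal{K}$ is the set of limiting gains compatible with a zero error. The aim is to make the error vanish and the gains tend to $c^*$, using only asynchronous broadcasts of the estimates.

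\section{Main results}\label{sec3}
This section presents the three parts of the scheme, then the theorems, and then a comparison with earlier schemes.

\subsection{Robust adaptive event-based DAC algorithm}
Agent $i$ broadcasts its estimate $x_i$ at the times $0=t_i^0<t_i^1<\cdots$, and $\hat x_i(t)=x_i(t_i^k)$ on $[t_i^k,t_i^{k+1})$. As in \cite{Xu},
\begin{align}
x_i&=z_i+r_i,\qquad \dot z_i=-\gamma z_i+u_i,\label{est}\\
u_i&=-\sum_{j=1}^n a_{ij}c_{ij}\frac{\hat x_i-\hat x_j}{|\hat x_i-\hat x_j|+\mu(t)},\label{input}
\end{align}
where $\mu(t)=\mu_1e^{-\mu_2t}$ with $\mu_1,\mu_2>0$, and $z_i(0)$ is arbitrary. The gains $c_{ij}=c_{ji}$ form a vector $c(t)\in\mathbb{R}^m$. We use the abbreviations
\[
\tilde x_i=x_i-\bar r,\quad e_i=\hat x_i-x_i,\quad
g_{ij}=\frac{|\hat x_i-\hat x_j|^2}{|\hat x_i-\hat x_j|+\mu}.
\]

An \emph{execution} is a solution of (\ref{est})--(\ref{input}) on $[0,\infty)$ with any measurable, locally bounded gains $c(t)\geq0$ and any triggering times without a finite accumulation point. It is \emph{exact} if $\tilde x(t)\to0$.

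\subsection{Dynamic event-triggered mechanism}
The agents share two positive, nonincreasing, locally Lipschitz functions $\sigma(t)$ and $\rho(t)$, called the \emph{schedules}. The first sets the damping of the gains and the second sets the accuracy. With $h=\rho\sigma^2$ and $\omega=\min\{\gamma,\mu_2\}$, we require
\begin{align}\label{sched}
\sigma(t)\leq\gamma,\qquad \dot h(t)\geq-\omega h(t).
\end{align}
Constants are admissible if $\sigma\leq\gamma$. So is $\sigma=\rho=(t+t_0)^{-b}$ for $0<b\leq1$ and large $t_0$.

Given $\bar f_i,\delta_i>0$, the events are generated by
\begin{align}
&\dot f_i=\min\{\eta_i,0\}-\delta_i,\qquad f_i(t_i^{k+})=\bar f_i,\label{trig1}\\
&t_i^{k+1}=\inf\{t>t_i^k: f_i(t)\leq0\}.\label{trig2}
\end{align}
We take, with $\beta_i>0$,
\begin{align}\label{eta}
\eta_i=-\frac{\beta_i}{h(t)^2}\big(1+|u_i-\gamma z_i|\big)|e_i|.
\end{align}
For later reference, the choice made in \cite{Xu} is
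\begin{align}\label{etaold}
\eta_i=\alpha_i\sum_{j=1}^na_{ij}g_{ij}-\beta_i\sum_{j=1}^na_{ij}c_{ij}|e_i|,
\end{align}
with $0<\alpha_i\leq1\leq\beta_i$.

\subsection{Composite adaptive update law with vanishing damping}
For a constant $\nu>0$ and any $\hat c_{ij}(0)=\hat c_{ji}(0)\geq0$, both ends of the edge $ij$ compute
\begin{align}
c_{ij}&=\hat c_{ij}+g_{ij}/\rho(t),\label{law1}\\
\dot{\hat c}_{ij}&=\nu(c_{ij}-\hat c_{ij})-\sigma(t)J_{ij}'(\hat c_{ij}).\label{law2}
\end{align}
The law of \cite{Xu} is, with constants $\sigma_{ij},\nu_{ij}>0$ and $c_{ij}(0)\geq\hat c_{ij}(0)\geq1$,
\begin{align}\label{lawold}
\dot c_{ij}=g_{ij}-\sigma_{ij}(c_{ij}-\hat c_{ij}),\quad
\dot{\hat c}_{ij}=\nu_{ij}(c_{ij}-\hat c_{ij}).
\end{align}
There are two changes. In (\ref{law1}) the gain responds to a disagreement at once, which keeps the error small while $\hat c$ is too low. In (\ref{law2}) the compensation term is damped, which removes gain that is not needed. The scaling in (\ref{eta}) makes the effect of sampling on (\ref{law2}) of order $\sigma^2$, so that the damping dominates it.

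\subsection{Main theorems}
The first theorem determines what any update law can achieve.
\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as3} hold and let $\theta\geq0$. An exact execution with $c(t)\to\theta$ exists if and only if $\theta\in\mathcal{K}$. In that case, every execution with $c(t)\equiv\theta$ and $e(t)\to0$ is exact.
\end{theorem}

The next two theorems concern the proposed scheme, which consists of (\ref{est})--(\ref{eta}), (\ref{law1}) and (\ref{law2}).
\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1} and \ref{as2}, the proposed scheme defines an execution in which $c$ and $\hat c$ are bounded. There are $C,\kappa>0$ such that, for all $t$, $i$ and $k$,
\begin{align}\label{bounds}
\|\tilde x(t)\|\leq C\rho(t),\qquad t_i^{k+1}-t_i^k\geq\kappa h(t_i^k).
\end{align}
The constants depend on the graph, $\epsilon_1$, $\epsilon_2$, the design parameters and the initial values.
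\end{theorem}

\begin{theorem}\label{thm3}
Under Assumptions~\ref{as1}--\ref{as3}, the proposed scheme has the following properties for all initial values.
\begin{enumerate}
\item Suppose that the signals are $\Psi$-recurrent, that $\sigma(t),\rho(t)\to0$, and that
\begin{align}\label{slow}
\int_0^\infty\sigma(s)\,\mathrm{d}s=\infty,\quad \lim_{t\to\infty}\int_t^{\Psi(t)}\sigma(s)\,\mathrm{d}s=0.
\end{align}
Then $\tilde x(t)\to0$, $c(t)\to c^*$ and $\hat c(t)\to c^*$. Such schedules exist for every $\Psi$. If $w$ is almost periodic, the second condition in (\ref{slow}) can be omitted.
\item Suppose that $w$ is almost periodic and $\sigma\equiv\rho\equiv\bar\sigma\in(0,\gamma]$. Then the inter-event intervals have a positive uniform lower bound, and
\[
\lim_{\bar\sigma\to0}\ \limsup_{t\to\infty}\big(\|\tilde x(t)\|+\|c(t)-c^*\|\big)=0.
\]
\item Suppose only that $\sigma(t)\to0$ and $\int_0^\infty\sigma=\infty$. Then $\limsup_{t\to\infty}\|\hat c(t)-c^*\|^2\leq2J(c^*)$.
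\end{enumerate}
\end{theorem}

Part 1) of Theorem~\ref{thm3} uses a recurrence bound and lets the inter-event intervals shrink. Neither feature can be removed.
\begin{theorem}\label{thm4}
Let Assumption~\ref{as1} hold.
\begin{enumerate}
\item Fix $\epsilon_1,\epsilon_2$, the initial values and $K\geq1$. No deterministic causal rule for the gains and triggering times, even a centralized one, yields for all signals satisfying Assumptions~\ref{as2} and \ref{as3} an exact execution whose gains converge to a limit of cost at most $KJ(c^*)$.
\item Let each $r_i$ be a finite sum of sinusoids, with $r_i-r_j$ nonconstant for some $i,j$. Consider any exact execution with convergent gains, and any $T>0$. Then, for all large $t$, some agent has an event in $(t,t+T)$.
\end{enumerate}
\end{theorem}

The last theorem concerns the scheme of \cite{Xu}, which consists of (\ref{est}), (\ref{input}), (\ref{trig1}), (\ref{trig2}), (\ref{etaold}) and (\ref{lawold}).
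\begin{theorem}\label{thm5}
Under Assumption~\ref{as1}, the following hold for the scheme of \cite{Xu}.
\begin{enumerate}
\item For the signals in part 2) of Theorem~\ref{thm4}, no choice of parameters and initial values gives both $\tilde x(t)\to0$ and convergent gains.
\item Let $n=2$ and $r\equiv0$, and let both agents use the parameters $\alpha,\beta,\delta,\bar f$. Put $A=(2\bar f/\beta)^{1/2}$ and $z_1(0)=-z_2(0)=A/2$. If $c_{12}(0)=\hat c_{12}(0)$ is large enough, and $\mu_1$ is then small enough, one has
\begin{align*}
&\limsup_{t\to\infty}|\tilde x_1(t)|=\frac A2,\quad
\lim_{t\to\infty}\frac{c_{12}(t)}{t}=\frac{\nu_{12}A}{\nu_{12}+\sigma_{12}},\\
&\lim_{k\to\infty}t_1^k\,(t_1^{k+1}-t_1^k)=1+\frac{\sigma_{12}}{\nu_{12}}.
\end{align*}
\end{enumerate}
\end{theorem}

Appendices~\ref{app1}--\ref{app5} contain the proofs, in the order of the theorems.

\subsection{Some discussions}
Table~\ref{tab1} sets these guarantees beside those of earlier event-based schemes.
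\begin{table*}[!t]
\centering
\caption{Guarantees of event-based DAC schemes. The last two columns assume an almost periodic demand.}
\label{tab1}
\renewcommand\arraystretch{1.2}
\begin{tabular}{c c c c c c}
\hline
&\cite{Kia}&\cite{GeorgeYiYang}&\cite{Xu} (see Theorem~\ref{thm5})&Theorem~\ref{thm3}, part 1)&Theorem~\ref{thm3}, part 2)\\
\hline
arbitrary initial states& &$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$\\
no bounds on graph or signals used&$\checkmark$& &$\checkmark$&$\checkmark$&$\checkmark$\\
zero estimation error& &$\checkmark$& &$\checkmark$& \\
uniform minimum inter-event interval&$\checkmark$& & & &$\checkmark$\\
adaptive gains&none&nondecreasing&may diverge&tend to $c^*$&near $c^*$ for small $\bar\sigma$\\
\hline
\end{tabular}
\end{table*}

\subsubsection{Discussion on the recurrence condition}\label{sec3.5.1}
The condition excludes no individual signal and no stochastic model. Let $r$ be a random signal whose paths satisfy Assumptions~\ref{as2} and \ref{as3}; a deterministic signal is a special case. For $k\geq1$, let $R_k$ be the least integer such that every $S$ has a time $s\in[k,R_k]$ with $|w_S(s)|\geq D_S-1/k$. This random variable is finite by (\ref{demand}). Choose nondecreasing numbers $\Psi_k\geq k$ with $\mathbb{P}(R_k>\Psi_k)\leq2^{-k}$. By the Borel--Cantelli lemma, $r$ is almost surely $\Psi$-recurrent for $\Psi(t)=\Psi_{\lfloor t\rfloor+1}$. Hence one deterministic pair of schedules gives $c(t)\to c^*$ almost surely, where $c^*$ is the optimum for the realized path.

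\subsubsection{Discussion on the event-based communication}
For an almost periodic demand, $\sigma$ and $\rho$ may vanish as slowly as desired. With $\sigma=\rho=(t+t_0)^{-b}$, the bound (\ref{bounds}) gives $O(t^{1+3b})$ broadcasts up to time $t$, for arbitrarily small $b>0$. By Theorem~\ref{thm4}, $O(t)$ broadcasts do not suffice for this estimator with convergent gains. Nothing is transmitted for the purpose of optimization.

The scheme also tolerates finitely many link failures. The bound (\ref{chi}) on the measurement error does not involve the graph, and the rest of the analysis can be started at the last failure. Under the hypotheses of part 1) of Theorem~\ref{thm3} for each remaining component, the gains converge to the optimum of that component.

\subsubsection{Discussion on the dynamic triggering}
The Lyapunov function in \cite[Appendix A]{Xu} contains a positive multiple of $\sum_if_i$. It therefore jumps upward by a fixed amount at each event, and these jumps are omitted when its derivative is integrated. Theorem~\ref{thm5} shows that the omission affects the conclusions. Its first part covers the sinusoids simulated in \cite{Xu}. In its second part, the asymptotic inter-event interval does not depend on $\bar f$, $\alpha$, $\beta$ or $\delta$, so tuning the mechanism does not lengthen it. Our Lyapunov function (\ref{V}) contains no variable that jumps.

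\section{Examples}\label{sec4}
The following limits are computed in closed form from part 1) of Theorem~\ref{thm3}; no simulations are reported.

\subsection{Setting}
Let $J(\theta)=\frac12\|\theta\|^2$ and $\sigma=\rho=(t+t_0)^{-b}$. The function $q(t)=(\gamma\sin t-\cos t)/(1+\gamma^2)$ satisfies $\dot q+\gamma q=\sin t$.

\subsection{A ring with a link failure}
On a ring of $n\geq3$ agents, let $r_1=-r_2=q$ for two neighbors, and let the other signals be zero. Then $D_S=1$ if $S$ separates agents $1$ and $2$, and $D_S=0$ otherwise. The cut constraints reduce to $\theta_{12}+\theta_{ij}\geq1$ for every other edge $ij$. Thus $c_{12}\to(n-1)/n$ and every other gain tends to $1/n$, although no agent knows $n$. If a link other than $12$ fails, then $c_{12}\to1$ and all other remaining gains tend to zero. Under (\ref{lawold}), every gain stays at least $1$.

\subsection{A triangle with a rotating demand}
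On a triangle, let $r_i(t)=q(t+2\pi i/3)$. Every $D_S$ equals $1$, so all three gains tend to $1/2$. The least-norm flow that balances the demand at time $t$ has magnitude $|w_i(t)-w_j(t)|/3$ on the edge $ij$, with peak $1/\sqrt3>1/2$. Recording the peaks of the instantaneously optimal flows would therefore overestimate every gain.

\section{Conclusion}\label{sec5}
For the estimator of \cite{Xu}, the limiting gains compatible with exact tracking form a cut polyhedron. A composite law with vanishing damping converges to the least-cost point of this polyhedron under event-triggered communication, provided that the return times of the peaks obey a known bound. Some such restriction is necessary, and a uniform minimum inter-event interval is in general available only at the price of a small error. The analysis assumes a common clock and neither noise nor delay, and it gives no rate for the convergence of the gains. These points remain open.

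\appendices
\section{Proof of Theorem~\ref{thm1}}\label{app1}
We begin with two lemmas that do not depend on the update law. Put $y=\mathcal{M}x$ and $\chi=\mu+2\max_i|e_i|$. Since $\mathbf{1}^Tu=0$, the mean $\bar z$ of the $z_i$ equals $\bar z(0)e^{-\gamma t}$. Hence
\begin{align}\label{ydot}
\tilde x=y+\bar z(0)e^{-\gamma t}\mathbf{1},\qquad \dot y=-\gamma y+u+w.
\end{align}
From $|\hat x_i-\hat x_j|-\mu\leq g_{ij}\leq|\hat x_i-\hat x_j|$, we also get
\begin{align}\label{gy}
\big|\,g_{ij}-|y_i-y_j|\,\big|\leq\chi.
\end{align}

\begin{lemma}\label{le1}
Suppose that, at some time, $c\geq0$, $\theta\geq0$ and $\theta_{\partial S}\geq|w_S|$ for all $S$. Then, at that time,
\[
y^T(u+w)\leq-(c-\theta)^Tg+\chi\big(\|c\|_1+\|\theta\|_1\big).
\]
\end{lemma}
\begin{IEEEproof}
Since $y_i-y_j$ differs from $\hat x_i-\hat x_j$ by at most $\chi$,
\begin{align*}
y^Tu&=-\sum_{ij\in\mathcal{E}}c_{ij}\frac{(y_i-y_j)(\hat x_i-\hat x_j)}{|\hat x_i-\hat x_j|+\mu}\\
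&\leq-c^Tg+\chi\|c\|_1.
\end{align*}
For the other term we use level sets, as in \cite{BenAmeur}. Let $S(s)=\{i:y_i>s\}$ and integrate over $\min_iy_i<s<\max_iy_i$. As $\mathbf{1}^Tw=0$,
\[
y^Tw=\int w_{S(s)}\,\mathrm{d}s\leq\int\theta_{\partial S(s)}\,\mathrm{d}s=\sum_{ij\in\mathcal{E}}\theta_{ij}|y_i-y_j|.
\]
By (\ref{gy}), the last sum is at most $\theta^Tg+\chi\|\theta\|_1$.
\end{IEEEproof}

\begin{lemma}\label{le2}
Under Assumptions~\ref{as2} and \ref{as3}, for every $\varepsilon>0$ there is $T\in(0,1]$ such that, for every execution and all $S$ and $t$,
\begin{align*}
\int_t^{t+T}c_{\partial S}\,\mathrm{d}s\geq{}&T\big(|w_S(t)|-\varepsilon\big)\\
&-(2+\gamma)\sqrt n\max_{[t,t+T]}\|y\|.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The demand is uniformly continuous. Choose $T$ so that each $w_S$ varies by at most $\varepsilon$ on intervals of length $T$. Then $|\int_t^{t+T}w_S|\geq T(|w_S(t)|-\varepsilon)$. The edges inside $S$ cancel in $u_S$, so $|u_S|\leq c_{\partial S}$. Now integrate $w_S=\dot y_S+\gamma y_S-u_S$ and use $|y_S|\leq\sqrt n\|y\|$.
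\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
In an exact execution, $y\to0$. If also $c\to\theta$, the upper limit in Lemma~\ref{le2} gives $\theta_{\partial S}\geq D_S-\varepsilon$ for every $\varepsilon>0$. Thus $\theta\in\mathcal{K}$.

Conversely, let $c\equiv\theta\in\mathcal{K}$ and $e\to0$, so that $\chi\to0$. For each $\varepsilon>0$, Lemma~\ref{le1} applies to $\theta+\varepsilon\mathbf{1}$ at all large times. By (\ref{gy}), $\mathbf{1}^Tg\leq m(2\|y\|+\chi)$. Therefore
\[
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\|y\|^2\leq-\gamma\|y\|^2+2m\varepsilon\|y\|+o(1).
\]
It follows that $\limsup\|y\|\leq2m\varepsilon/\gamma$ for every $\varepsilon$, so the execution is exact. Such an execution exists: constant gains make $\dot x$ bounded, so $t_i^k=\sqrt k$ gives $e\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm2}}\label{app2}
We repeatedly use the following comparison principle. If $\dot v\leq-a(t)(v-b(t))$ with $a>0$, then $v\leq\max\{v(0),\sup b\}$. If also $\int_0^\infty a=\infty$, then $\limsup v\leq\limsup b$.

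\begin{IEEEproof}
Since $g\geq0$ and $J_{ij}'(0)=0$, one has $\hat c\geq0$, and hence $\dot{\hat c}\leq\nu g/\rho$. No solution escapes between events. The solution therefore exists on $[0,T^*)$, where $T^*\leq\infty$ is the first accumulation point of events. We work on this interval. The letter $C$ denotes constants that are independent of $t$ and $T^*$ and may change from line to line. By (\ref{sched}) and the monotonicity of $\sigma$, one has $\dot\rho\geq-\gamma\rho$.

\emph{Step 1: the measurement error.}
Between events of agent $i$, $|\dot e_i|\leq(1+\epsilon_2)(1+|\dot z_i|)$. By (\ref{eta}),
\[
\frac12\frac{\mathrm{d}}{\mathrm{d}t}e_i^2\leq\frac{1+\epsilon_2}{\beta_i}h^2|\eta_i|.
\]
By (\ref{trig1})--(\ref{trig2}), an inter-event interval has length at most $\bar f_i/\delta_i$, and the integral of $|\eta_i|$ over it is at most $\bar f_i$. Thus, on $[t_i^k,t_i^{k+1})$,
\begin{align}\label{ebound}
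e_i(t)^2\leq\frac{2(1+\epsilon_2)\bar f_i}{\beta_i}h(t_i^k)^2,\quad h(t_i^k)\leq e^{\gamma\bar f_i/\delta_i}h(t).
\end{align}
Also $\mu\leq\mu_1h/h(0)$ by (\ref{sched}). Consequently,
\begin{align}\label{chi}
\chi\leq C\rho\sigma^2.
\end{align}

\emph{Step 2: the compensation term.}
Put $p=c-\hat c=g/\rho\geq0$. For a constant vector $\theta\geq0$, let
\begin{align}\label{V}
V=\frac{\nu}{2\rho}\|y\|^2+\frac12\|\hat c-\theta\|^2,
\end{align}
which is continuous at events. At the times when $\theta_{\partial S}\geq|w_S|$ for all $S$, Lemma~\ref{le1}, (\ref{law2}) and $\dot\rho\geq-\gamma\rho$ give
\begin{align*}
\dot V\leq{}&-\frac{\gamma\nu}{2\rho}\|y\|^2-\nu(c-\theta)^Tp+\nu(\hat c-\theta)^Tp\\
&+\frac{\nu\chi}{\rho}\big(\|c\|_1+\|\theta\|_1\big)-\sigma\nabla J(\hat c)^T(\hat c-\theta).
\end{align*}
The second and third terms sum to $-\nu\|p\|^2$. By (\ref{chi}), the fourth is at most $C\sigma^2(1+\|\hat c\|+\|p\|)$, and $C\sigma^2\|p\|-\nu\|p\|^2\leq C^2\sigma^4/(4\nu)$. Strong convexity gives
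\[
\nabla J(\hat c)^T(\hat c-\theta)\geq J(\hat c)-J(\theta)+\tfrac12\|\hat c-\theta\|^2.
\]
Using $\sigma\leq\gamma$, we arrive at
\begin{align}\label{Vdot}
\dot V\leq-\sigma V+\sigma\big[J(\theta)-J(\hat c)+C\sigma(1+\|\hat c\|)\big],
\end{align}
where $C$ is uniform for $\theta$ in bounded sets. The choice $\theta=(\sup_t\|w(t)\|_1)\mathbf{1}$ is allowed at all times. Since $J(\hat c)\geq\frac12\|\hat c\|^2$, the bracket is bounded above. Hence $V$ and $\hat c$ are bounded.

\emph{Step 3: the estimation error.}
Define
\[
Y=\|y\|/\rho,\qquad \Delta=\max_S\big(|w_S|-\hat c_{\partial S}\big)^+.
\]
The function $\Delta$ is bounded, and Lemma~\ref{le1} applies at each time to $\theta=\hat c+\Delta\mathbf{1}$. With $\dot\rho\geq-\gamma\rho$ and (\ref{chi}), it gives
\begin{align*}
\frac\rho2\frac{\mathrm{d}}{\mathrm{d}t}Y^2&\leq-\|p\|^2+\Delta\|p\|_1+C\sigma^2(1+\|p\|)\\
&\leq-\tfrac12\|p\|^2+C(\Delta^2+\sigma^2).
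\end{align*}
As $\mathbf{1}^Ty=0$, one has $\lambda_2\|y\|^2\leq\sum_{ij\in\mathcal{E}}(y_i-y_j)^2$. Thus (\ref{gy}) and (\ref{chi}) imply
\begin{align}\label{pY}
\lambda_2Y^2\leq2\|p\|^2+C\sigma^4,\qquad \|p\|\leq C(Y+\sigma^2).
\end{align}
Therefore
\begin{align}\label{Ydot}
\rho\frac{\mathrm{d}}{\mathrm{d}t}Y^2\leq-\frac{\lambda_2}{2}Y^2+C(\Delta^2+\sigma^2).
\end{align}
So $Y$, $p$ and $c$ are bounded. Since $e^{-\gamma t}\leq\rho(t)/\rho(0)$, the first bound in (\ref{bounds}) follows from (\ref{ydot}).

\emph{Step 4: the inter-event intervals.}
Boundedness of $c$ implies that of $u$, $z$ and $\dot z$. Hence $|e_i(t)|\leq C(t-t_i^k)$ on $[t_i^k,t_i^{k+1})$. Let $L=t_i^{k+1}-t_i^k$. Integrating (\ref{trig1}) and using the second bound in (\ref{ebound}), we obtain
\[
\bar f_i\leq\delta_iL+CL^2/h(t_i^k)^2.
\]
One of the two terms on the right is at least $\bar f_i/2$. As $h\leq h(0)$, either case gives $L\geq\kappa h(t_i^k)$ for some $\kappa>0$. If $T^*$ were finite, all inter-event intervals before $T^*$ would be at least $\kappa h(T^*)$, and events could not accumulate. Hence $T^*=\infty$.
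\end{IEEEproof}

\section{Proof of Theorem~\ref{thm3}}\label{app3}
\begin{IEEEproof}
In all three parts, $\int_0^\infty\sigma=\infty$. Let
\[
\sigma_\infty=\lim_{t\to\infty}\sigma(t),\quad d=\max_S\Big(D_S-\liminf_{t\to\infty}\hat c_{\partial S}(t)\Big)^+.
\]
We first bound the distance to $c^*$ in terms of the deficit $d$, and then show that recurrence removes the deficit.

\emph{Step 1: the distance to the optimum.}
For $\varepsilon\in(0,1]$, inequality (\ref{Vdot}) holds with $\theta=c^*+\varepsilon\mathbf{1}$ at all large times. Apply the comparison principle and let $\varepsilon\to0$. This gives
\begin{align}\label{dist}
\tfrac12\limsup\|\hat c-c^*\|^2\leq J(c^*)-\liminf J(\hat c)+C\sigma_\infty.
\end{align}
Since $J\geq0$, part 3) follows.

Every limit point $\theta$ of $\hat c$ satisfies $\theta+d\mathbf{1}\in\mathcal{K}$. As $J$ is Lipschitz on bounded sets, $\liminf J(\hat c)\geq J(c^*)-Cd$. Moreover, $\limsup\Delta\leq d$ and $\int_0^\infty1/\rho=\infty$. From (\ref{pY})--(\ref{dist}), we conclude that
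\begin{align}
\limsup\|\hat c-c^*\|^2&\leq C(d+\sigma_\infty),\label{fin1}\\
\limsup\|c-\hat c\|&\leq C(d+\sigma_\infty).\label{fin2}
\end{align}

\emph{Step 2: each peak reduces the deficit.}
Fix $S$ and $\varepsilon>0$, and take $T$ from Lemma~\ref{le2}. Let $s_1,s_2,\ldots$ be times with $s_{k+1}\geq s_k+T$ and $|w_S(s_k)|\geq D_S-\varepsilon$. Put
\[
B_k=D_S-2\varepsilon-\hat c_{\partial S}(s_k),\qquad P_k=\int_{s_k}^{s_k+T}p_{\partial S}\,\mathrm{d}t.
\]
On $[s_k,s_k+T]$, (\ref{law2}) gives $\hat c_{\partial S}\leq\hat c_{\partial S}(s_k)+\nu P_k$. Insert $c=\hat c+p$ and $\|y\|\leq C\rho$ into Lemma~\ref{le2}. The result is
\[
(1+\nu T)P_k\geq TB_k-C\rho(s_k).
\]
Since $\hat c$ is bounded, (\ref{law2}) also gives
\begin{align}\label{decay}
\dot{\hat c}_{\partial S}\geq\nu p_{\partial S}-C\sigma\geq-C\sigma.
\end{align}
Hence $B_{k+1}\leq B_k-\nu P_k+C\int_{s_k}^{s_{k+1}}\sigma$. Combining these bounds yields
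\[
B_{k+1}\leq\frac{B_k}{1+\nu T}+C\zeta_k,\quad \zeta_k=\rho(s_k)+\int_{s_k}^{s_{k+1}}\sigma\,\mathrm{d}t.
\]
By (\ref{decay}), $\hat c_{\partial S}\geq\hat c_{\partial S}(s_k)-C\zeta_k$ on $[s_k,s_{k+1}]$. Therefore
\begin{align}\label{deficit}
D_S-\liminf_{t\to\infty}\hat c_{\partial S}\leq2\varepsilon+\frac CT\limsup_{k\to\infty}\zeta_k.
\end{align}

\emph{Step 3: part 1).}
Recurrence allows us to choose $s_1$ large and $s_{k+1}\in[s_k+T,\Psi(s_k+T)]$. Then $\zeta_k\to0$ by (\ref{slow}) and $\sigma,\rho\to0$. Since $S$ and $\varepsilon$ are arbitrary, (\ref{deficit}) gives $d=0$. Now (\ref{bounds}), (\ref{fin1}) and (\ref{fin2}) give the three limits.

If $w$ is almost periodic, the signals are $\Psi$-recurrent for $\Psi(t)=t+\sigma(t)^{-1/2}$. For this choice, $\int_t^{\Psi(t)}\sigma\leq\sigma(t)^{1/2}\to0$ automatically.

It remains to construct schedules for a given $\Psi$. Put $T_0=0$ and $T_{k+1}=T_k+L_k$, where $1\leq L_0\leq L_1\leq\cdots$ are chosen so that $T_{k+1}\geq\Psi(T_k)$. Let $\phi(t)=\gamma/((k+1)L_k)$ on $[T_k,T_{k+1})$. This function is nonincreasing, tends to zero and has infinite integral. For $t\in[T_k,T_{k+1})$ one has $\Psi(t)\leq T_{k+2}$, so $\int_t^{\Psi(t)}\phi\leq2\gamma/(k+1)$. Define
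\[
\dot\sigma=-\frac\omega3(\sigma-\phi),\qquad \sigma(0)=\phi(0),\qquad \rho=\sigma.
\]
Then $\sigma(t)$ is an average of earlier values of $\phi$, so $\phi\leq\sigma\leq\gamma$ and $\sigma\to0$. It follows that $-\omega\sigma/3\leq\dot\sigma\leq0$, which gives (\ref{sched}). Finally, $\sigma\geq\phi$ and $\int_t^{\Psi(t)}\sigma\leq\int_t^{\Psi(t)}\phi+3\sigma(t)/\omega$ give (\ref{slow}).

\emph{Step 4: part 2).}
Here $h$ is constant, so (\ref{bounds}) gives the uniform inter-event bound. As $\mu\to0$, (\ref{ebound}) shows that (\ref{chi}) holds for large $t$ with $C$ independent of $\bar\sigma$. The same is then true of (\ref{Vdot}), which bounds $\limsup\|\hat c\|$ independently of $\bar\sigma$. In turn, (\ref{Ydot}) bounds $\limsup Y$ independently of $\bar\sigma$. Thus $\limsup\|\tilde x\|\leq C\bar\sigma$, and the constants in (\ref{fin1}), (\ref{fin2}) and (\ref{deficit}) can be taken independent of $\bar\sigma$.

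By almost periodicity, the times $s_k$ can be chosen with gaps at most a number $L$ that depends only on $w$ and $\varepsilon$. Then (\ref{deficit}) gives $d\leq2\varepsilon+C(1+L)\bar\sigma/T$. Letting $\bar\sigma\to0$ and then $\varepsilon\to0$ shows that $d\to0$. The claim follows from (\ref{fin1}) and (\ref{fin2}).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm4}}\label{app4}
\begin{IEEEproof}
1) Suppose that such a rule exists. Let $\psi\neq0$ be a smooth function supported in $[0,1]$, with $|\psi|\leq\epsilon_1$ and $|\dot\psi|\leq\epsilon_2$. Consider signals of the form
\[
r_1(t)=-r_2(t)=\sum_k\psi(t-s_k),\qquad r_i=0\quad(i>2),
\]
with $s_1=1$ and $s_{k+1}\geq s_k+1$. They satisfy Assumptions~\ref{as2} and \ref{as3}.

If the sum has only $k$ terms, then $c^*=0$, so the rule must give $c(t)\to0$. Choose $s_{k+1}\geq s_k+1$ such that $\|c(s_{k+1})\|\leq1/k$ for this signal. By induction, this defines a signal with infinitely many terms. It agrees with the $k$-term signal on $[0,s_{k+1}]$, so causality gives $\|c(s_{k+1})\|\leq1/k$ for every $k$. Its gains can therefore converge only to $0$. But $D_{\{1\}}=\max|\dot\psi+\gamma\psi|>0$, so $0\notin\mathcal{K}$. This contradicts Theorem~\ref{thm1}.

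2) Let $c\to\theta$, and suppose that no event occurs in $(s_k,s_k+T)$ for a sequence $s_k\to\infty$. Pass to a subsequence along which
\[
\frac{\hat x_i(s_k)-\hat x_j(s_k)}{\mu(s_k)}\to\xi_{ij}\in[-\infty,\infty]
\]
for all neighbors $i,j$, and along which the phases at $s_k$ of the finitely many sinusoids converge. Then $w(s_k+\cdot)$ converges uniformly to a sum of sinusoids $w^\infty$ with the same amplitudes as $w$. Since $\mathcal{M}r$ is nonconstant and $\mathrm{d}/\mathrm{d}t+\gamma$ annihilates no sinusoid, $w^\infty$ is nonconstant.

For $0<s<T$, the inputs $u_i(s_k+s)$ converge boundedly to
\[
u_i^\infty(s)=-\sum_{j=1}^na_{ij}\theta_{ij}\frac{\xi_{ij}}{|\xi_{ij}|+e^{-\mu_2s}},
\]
where the fraction means $\pm1$ if $\xi_{ij}=\pm\infty$. Integrate (\ref{ydot}) over subintervals of $(s_k,s_k+T)$ and use $y\to0$. This shows that $u^\infty+w^\infty=0$ on $(0,T)$. Both functions are real analytic on $\mathbb{R}$, so the identity holds on $\mathbb{R}$. However, $u^\infty(s)$ has a limit as $s\to\infty$, whereas a nonconstant finite sum of sinusoids has none. This is a contradiction.
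\end{IEEEproof}

\section{Proof of Theorem~\ref{thm5}}\label{app5}
\begin{IEEEproof}
Under (\ref{lawold}),
\begin{align}
\tfrac{\mathrm{d}}{\mathrm{d}t}(c_{ij}-\hat c_{ij})&=g_{ij}-(\sigma_{ij}+\nu_{ij})(c_{ij}-\hat c_{ij}),\label{old1}\\
\tfrac{\mathrm{d}}{\mathrm{d}t}(\nu_{ij}c_{ij}+\sigma_{ij}\hat c_{ij})&=\nu_{ij}g_{ij}.\label{old2}
\end{align}
In particular, $c_{ij}\geq\hat c_{ij}\geq\hat c_{ij}(0)$.

1) If $\tilde x\to0$ and the gains converge, then $x$, $e$ and $c$ are bounded. By (\ref{trig1}) and (\ref{etaold}), each $\dot f_i$ is bounded. Every agent then has a positive minimum inter-event interval, so there are $O(t)$ events up to time $t$. This contradicts part 2) of Theorem~\ref{thm4} for small $T$.

2) By symmetry, $x_2=-x_1$, and both agents trigger at the same times $t_k$. Write $c$, $\hat c$ and $g$ for the quantities on the single edge. Put $v_k=|x_1(t_k)|$ and $\tau_k=1/c(t_k)$. Choose $\mu_1$ so small that
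\[
\mu(t)\leq\big(c(0)+3At/2\big)^{-2}\quad\text{for all }t\geq0.
\]
We prove by induction that $v_k\in[A/4,3A/4]$. The constants in the $O$-terms below do not depend on $k$, $c(0)$ or $\mu_1$.

Assume the claim up to index $k$. Until $t_{k+1}$ we have $g\leq3A/2$. By (\ref{old1}), $0\leq c-\hat c\leq3A/(2(\sigma_{12}+\nu_{12}))$, and so $|\dot c|\leq3A/2$. It follows that $\tau_k\leq1/c(0)$ and that $\mu(t)\leq\tau_k^2$ for $t\geq t_k$.

Write $v=v_k$ and $\tau=\tau_k$. After a change of sign, we may assume that $x_1(t_k)=v$. Use the time variable $s=(t-t_k)/\tau$, up to the next event or up to $s=2A$, whichever comes first. In this range, $\tau c=1+O(\tau^2)$ and $g=2v+O(\tau^2)$. The error $e_1=v-x_1$ satisfies
\[
\frac{\mathrm{d}e_1}{\mathrm{d}s}=1+\tau\gamma(v-e_1)+O(\tau^2).
\]
It is therefore increasing, with
\begin{align}\label{eexp}
e_1=s+\tau\gamma(vs-s^2/2)+O(\tau^2).
\end{align}
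The triggering function satisfies
\[
-\frac{\mathrm{d}f_1}{\mathrm{d}s}=(\beta e_1-2\alpha v\tau)^++\delta\tau+O(\tau^2).
\]
The expression in parentheses is negative only for $s=O(\tau)$, where it is $O(\tau)$. Dropping the positive part thus changes the integral by $O(\tau^2)$, and
\begin{align*}
\bar f-f_1={}&\frac{\beta s^2}2+\tau\Big[\beta\gamma\Big(\frac{vs^2}2-\frac{s^3}6\Big)-2\alpha vs+\delta s\Big]\\
&+O(\tau^2).
\end{align*}
Since $\bar f=\beta A^2/2$, for large $c(0)$ the next event occurs at
\begin{align}\label{sexp}
s=A-\tau\Big[\gamma\Big(\frac{vA}2-\frac{A^2}6\Big)-\frac{2\alpha v-\delta}{\beta}\Big]+O(\tau^2).
\end{align}
At that moment $e_1=A+O(\tau)>v$, so $v_{k+1}=e_1-v$. Substituting (\ref{sexp}) into (\ref{eexp}) gives
\[
v_{k+1}=A-q_2\tau_k-(1-q_1\tau_k)v_k+O(\tau_k^2),
\]
where $q_1=\gamma A/2+2\alpha/\beta>0$ and $q_2=\gamma A^2/3+\delta/\beta$.

Let $b_k=v_k-(A-q_2\tau_k)/(2-q_1\tau_k)$. Since $\tau_{k+1}-\tau_k=O(\tau_k^3)$, the recursion implies
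\begin{align}\label{brec}
|b_{k+1}|\leq(1-q_1\tau_k)|b_k|+C\tau_k^2.
\end{align}
For large $c(0)$, one has $|b_0|\leq A/8$ and $C\tau_k\leq q_1A/8$, so (\ref{brec}) preserves the bound $|b_k|\leq A/8$. Also, $v_{k+1}-b_{k+1}$ is within $A/8$ of $A/2$. This completes the induction.

By (\ref{sexp}), $t_{k+1}-t_k=\tau_k(A+O(\tau_k))$. As $\tau_k\geq(c(0)+3At_k/2)^{-1}$, we have $t_k\to\infty$ and $\sum_k\tau_k=\infty$. Moreover, $g\geq A/2-\mu$ and $c-\hat c$ is bounded, so (\ref{old2}) gives $c\to\infty$ and $\tau_k\to0$. Now (\ref{brec}) gives $b_k\to0$. Hence $v_k\to A/2$ and $g\to A$.

Since $\tilde x_1=x_1$ is monotone between events, $\limsup|\tilde x_1|=A/2$. From (\ref{old2}), $c(t)/t\to\nu_{12}A/(\nu_{12}+\sigma_{12})$. Finally, $t_k(t_{k+1}-t_k)=(A+o(1))\,t_k/c(t_k)\to1+\sigma_{12}/\nu_{12}$.
\end{IEEEproof}

\end{document}
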